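# $H_2/H_\infty$ Control with Partial Observation and a Privately Informed Disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Yang and Meng proved a bounded real lemma for a partially observed linear stochastic system under feedback of the conditional mean. Their disturbance is adapted to the observation, and their criterion does not involve the sensor. We ask what the same feedback guarantees when the disturbance has private information. The loop is then nonlinear, since the disturbance determines what the filter learns. Assuming that the disturbance can affect the sensor in every time interval, we compute the finite-horizon $L^2$ gain exactly, with an additive constant allowed, and characterize it by two ordered Riccati solutions.

We then treat time-invariant plants that are left invertible from disturbance to sensor, under controllability, stabilizability and detectability conditions. Every level above the state-feedback optimum is attainable on every horizon $T$, but its $H_2$ cost can be exponentially large. A Pick-type form selects a number $\alpha$, either $0$ or the real part of an unstable zero. When $\alpha>0$, and apart from finitely many levels, the least cost is $e^{2\alpha T}$ up to polynomial factors, and up to constants if the zeros are semisimple. The lower bound covers nonlinear controllers that know the law of the disturbance. One linear time-invariant controller achieves the upper bound.

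## I. Introduction

Mixed $H_2/H_\infty$ design asks for a small response to noise together with a guaranteed bound on the response to an adversary. Bernstein and Haddad [2] minimized an upper bound on the $H_2$ cost. Doyle et al. [3] studied stationary linear controllers facing both white noise and a disturbance that depends on it. Limebeer et al. [4] introduced a Nash formulation, which Chen and Zhang [5] carried over to Itô systems. More recently, Malik et al. [6] solved the infinite-horizon full-information problem at achievable levels.

Under partial observation, the natural feedback is $u=U\hat x$, where $\hat x$ is the conditional mean of the state [7]. Sun and Xiong [8] treated the linear-quadratic problem by orthogonal decomposition, and Yu and Yue [9] considered a zero-sum game. Xiao, Yang and Meng [1] obtained a bounded real lemma and an $H_2/H_\infty$ Nash equilibrium for this feedback.

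In [1], however, the disturbance is adapted to the observation and enters the filter as a known input. The resulting attenuation level is the same for every sensor, including the zero sensor. This suggests a question: *what does feedback of the exact conditional mean guarantee when the disturbance knows something that the controller does not?*

The closest works do not cover this case. Xiang and Shi [10] allow a fully informed disturbance, but the controller's filtration is fixed in advance. Zhou and Hu [11] design attacks on a filter that assumes there is no attack. Here the filter is correct for the actual disturbance, like the receiver in Bayesian persuasion [12]. Three difficulties follow.

First, the filter is in general infinite dimensional, and the map from disturbance to output is nonlinear.

Second, orthogonal decomposition no longer gives two separate problems. By disclosing information, the disturbance moves energy from the estimation error into the estimate.

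Third, an inequality that holds on every horizon may contain a constant that grows rapidly with the horizon.

A small example shows the second effect. Starting from rest, let
$$dx_1=v_1\,dt,\qquad dx_2=(v_2+u)\,dt,\qquad dy=\varepsilon x_1\,dt+dW,\qquad z=u=-\hat x_2 .$$
In the model of [1] the gain is at most $1$. It is also at most $1$ for informed disturbances if $\varepsilon=0$, since then $\dot{\hat x}_2=\hat v_2-\hat x_2$. If $\varepsilon\ne0$, the disturbance can build up $x_2$ with a secret sign and announce that sign through $x_1$ at time $T-1$. By Theorem 8, the squared gain is then at least $(T-1)(1-e^{-2})/2$. Thus a sensor on a decoupled state can raise the gain by an arbitrarily large factor.

Our contributions are as follows.

1. For any bounded $U$, if the disturbance can affect the sensor in every time interval, the gain is a maximum over one disclosure time. It is below $\gamma$ exactly when a forward Riccati solution dominates the backward solution of [1] (Theorem 8).
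2. For left-invertible time-invariant plants, the level of [1] remains valid up to an additive constant (Corollary 9).
3. For such plants, under Assumption 3 and the state-feedback conditions of Section V, we find the exponential growth rate of that constant and of the optimal mixed $H_2/H_\infty$ cost, except at finitely many levels (Theorems 13 and 15). The rate is a step function of $\gamma$.

Several ingredients have classical origins. Ordered Riccati solutions occur in $H_\infty$ output-feedback synthesis [13], [14], and a supremum over cutting times occurs in Arveson's distance formula [15]. Those results concern the best linear controller, whereas Theorem 8 evaluates a prescribed nonlinear loop. Unstable zeros are known to limit the infinite-horizon level [16], [17], and we claim no novelty for that threshold. To our knowledge, the growth law below it is new. Its lower bound uses a randomized version of the zero-dynamics attack [18].

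Section II formulates the problem, and Section III gives the filtering results. Section IV proves the bounded real lemma. Section V treats long horizons, Section VI works out an example, and Section VII concludes.

## II. Preliminaries

### A. Notations

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions and carry a standard $\mathbb F$-Brownian motion $(W,\widetilde W)$. The $\sigma$-field $\mathcal F_0$ carries a Gaussian vector $x_0\in\mathbb R^n$, possibly degenerate, and an independent fair sign $\theta\in\{-1,1\}$.

We write $\|f\|_{[a,b]}^2=\mathbb E\int_a^b|f|^2dt$ and $\|f\|=\|f\|_{[0,T]}$. For a filtration $\mathbb G$, the space $L^2_{\mathbb G}$ consists of the progressively measurable processes with $\|f\|<\infty$. The symbols $c,c_1,\dots$ denote positive constants that may change between occurrences.

### B. Problem Statement

Consider
$$dx=(Ax+B_1v+B_2u)\,dt+C\,dW+D\,d\widetilde W,\qquad x(0)=x_0,\qquad z=\binom{Qx}{u},\tag{1}$$
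$$dy=Ex\,dt+F\,dW,\qquad y(0)=0.\tag{2}$$
This is the model of [1] without its affine terms. Bounded deterministic affine terms shift $z$ by a fixed function and do not change the gain $\Gamma(U)$ defined below.

**Assumption 1.** The coefficients are deterministic, measurable and bounded, and $F$ is square with bounded inverse.

A *trajectory* is a deterministic pair $(x,w)$ with $w\in L^2$ and $\dot x=Ax+B_1w$. Let $x^w$ be the state of the trajectory starting at $0$, and put
$$\mathcal N_\tau=\{w\in L^2(0,T): Ex^w=0\text{ a.e. on }[0,\tau]\}.$$

**Assumption 2.** $\mathcal N_\tau\ne\mathcal N_t$ whenever $0\le\tau<t\le T$.

For constant $A,B_1,E$, Assumption 2 says that $E(sI-A)^{-1}B_1\not\equiv0$. If this transfer matrix has full column rank, the plant is *left invertible*.

We recall the structure of left-invertible plants [19, Chs. 7, 8]. There are a subspace $\mathcal Z\subset\ker E$ and linear maps $Z:\mathcal Z\to\mathcal Z$ and $G$ on $\mathcal Z$, with $A\eta+B_1G\eta=Z\eta$, such that the trajectories with $Ex=0$ on a nondegenerate interval are exactly
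$$x(t)=e^{Zt}\eta,\qquad w(t)=Gx(t),\qquad\eta\in\mathcal Z.\tag{3}$$
The eigenvalues of $Z$ are the *zeros* of the plant.

We admit every disturbance $v\in L^2_{\mathbb F}$. As in [7], let $\mathbb Y^v=(\mathcal Y_t^v)$ be the augmented filtration of the observation obtained with $u=0$. For $u\in L^2_{\mathbb Y^v}$, this is also the filtration generated by $y$ and $\int u\,dt$. For a process $f$, write $\hat f(t)=\mathbb E[f(t)\mid\mathcal Y^v_t]$ and $\tilde f=f-\hat f$.

**Definition 1.** A *controller* is any rule assigning to each $v\in L^2_{\mathbb F}$ a control $u\in L^2_{\mathbb Y^v}$. With $z^v$ the resulting output, set
$$V_T(\gamma)=\sup_{v\in L^2_{\mathbb F}}\big\{\|z^v\|^2-\gamma^2\|v\|^2\big\}.$$
The *gain* of the controller is $\inf\{\gamma>0:V_T(\gamma)<\infty\}$. Its *$H_2$ cost* is $\|z^0\|^2$. It is *$\gamma$-robust* if $\|z^v-z^0\|\le\gamma\|v\|$ for all $v$.

A controller may be nonlinear and may depend on the law of the disturbance. The main example is the *conditional-mean feedback* $u=U\hat x$, with $U$ bounded, measurable and deterministic. It is well defined: if $x^\circ$ is the state under $u=0$, then $x=x^\circ+\xi$, where $\dot\xi=A\xi+B_2U(\hat x^\circ+\xi)$ and $\xi(0)=0$. We denote its gain by $\Gamma(U)$.

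**Remark 2.** The quantity $-V_T$ is the infimum of the functional $J_1$ of [1] over the larger class of disturbances. In [1], $z^v-z^0$ is linear in $v$, so the gain agrees with the operator norm used there. Our $H_2$ cost is evaluated at $v=0$, while [1] evaluates it at the equilibrium disturbance.

**Problem 3.** Compute $\Gamma(U)$. Determine how $V_T(\gamma)$, and the least $H_2$ cost of a $\gamma$-robust controller, grow with $T$.

## III. Filtering Equation

Assumption 1 holds from now on. Put $A_U=A+B_2U$ and
$$\begin{aligned}
\mathcal R_\gamma(\Pi)&=\Pi A+A^\top\Pi+Q^\top Q+\gamma^{-2}\Pi B_1B_1^\top\Pi,\\
\mathcal R^U_\gamma(P)&=PA_U+A_U^\top P+Q^\top Q+U^\top U+\gamma^{-2}PB_1B_1^\top P.
\end{aligned}$$

Under $u=U\hat x$, the tower property gives
$$d\hat x=(A_U\hat x+B_1\hat v)\,dt+dJ,\tag{4}$$
where $J$ is a square-integrable $\mathbb Y^v$-martingale. The first lemma needs nothing more about $J$.

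**Lemma 4.** Let $M$ be a bounded matrix function and $\rho\geq0$. Let $P,\Pi$ be symmetric and Lipschitz, with
$$0\le P\le\Pi,\qquad \dot P+\mathcal R_\gamma^U(P)\le0,\qquad\dot\Pi+\mathcal R_\gamma(\Pi)\le\rho M^\top M .$$
Under $u=U\hat x$, every $v\in L^2_{\mathbb F}$ satisfies
$$\|z\|^2-\gamma^2\|v\|^2\le\rho\|M\tilde x\|^2+\mathbb E\,x_0^\top\Pi(0)x_0+\int_0^T\operatorname{tr}\big[\Pi(CC^\top+DD^\top)\big]dt.$$

*Proof.* By orthogonality,
$$S(t):=\mathbb E\big[x^\top\Pi x-\hat x^\top(\Pi-P)\hat x\big]=\mathbb E\big[\hat x^\top P\hat x+\tilde x^\top\Pi\tilde x\big]\ge0 .$$
Apply Itô's formula to the first expression, using (1) and (4). The drift of $x$ splits orthogonally as $(A_U\hat x+B_1\hat v)+(A\tilde x+B_1\tilde v)$. Hence
$$\begin{aligned}
S(T)-S(0)={}&\mathbb E\int_0^T\big[\hat x^\top\dot P\hat x+2\hat x^\top P(A_U\hat x+B_1\hat v)\big]dt\\
&+\mathbb E\int_0^T\big[\tilde x^\top\dot\Pi\tilde x+2\tilde x^\top\Pi(A\tilde x+B_1\tilde v)\big]dt\\
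&+\int_0^T\operatorname{tr}\big[\Pi(CC^\top+DD^\top)\big]dt-\mathbb E\int_0^T\operatorname{tr}\big[(\Pi-P)\,d[J]\big].
\end{aligned}$$
The last term is nonpositive because $\Pi\ge P$. Completing squares bounds the first two terms by
$$\gamma^2\|\hat v\|^2-\|Q\hat x\|^2-\|U\hat x\|^2\quad\text{and}\quad\gamma^2\|\tilde v\|^2-\|Q\tilde x\|^2+\rho\|M\tilde x\|^2 .$$
Their sum is $\gamma^2\|v\|^2-\|z\|^2+\rho\|M\tilde x\|^2$. Finally, $S(T)\ge0$ and $S(0)\le\mathbb E\,x_0^\top\Pi(0)x_0$. ∎

Next, a high-gain observer shows that the measured part of the error is small relative to a large disturbance.

**Lemma 5.** For each $\delta>0$ there is $c_\delta$ such that
$$\|E\tilde x\|^2\le\delta\|v\|^2+c_\delta(1+T)$$
for all $v\in L^2_{\mathbb F}$ and $u\in L^2_{\mathbb Y^v}$. If the coefficients are constant and $(E,A)$ is detectable, $c_\delta$ does not depend on $T$.

*Proof.* There are a uniformly positive definite $\Lambda$ and $k_0\ge0$ with
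$$\dot\Lambda+\Lambda A+A^\top\Lambda+\Lambda B_1B_1^\top\Lambda\le k_0E^\top E.$$
In general, take $\Lambda=e^{-at}I$ with $a$ large. In the constant detectable case, some $\Lambda_1>0$ satisfies $\Lambda_1A+A^\top\Lambda_1\le-I+cE^\top E$, and a small multiple of $\Lambda_1$ will do.

For $k>k_0$, define the $\mathbb Y^v$-adapted process
$$d\xi=(A\xi+B_2u)\,dt+k\Lambda^{-1}E^\top(dy-E\xi\,dt),\qquad\xi(0)=0.$$
For $\epsilon=x-\xi$, Itô's formula gives
$$\tfrac{d}{dt}\mathbb E\,\epsilon^\top\Lambda\epsilon\le\mathbb E|v|^2-k\,\mathbb E|E\epsilon|^2+c(1+k^2).$$
Conditional expectation minimizes mean-square error, so $\|E\tilde x\|\le\|E\epsilon\|$. Integrate and take $k\ge1/\delta$. ∎

All our lower bounds use disturbances with one private bit,
$$v=\lambda\theta w,\qquad\lambda>0,\quad w\in L^2(0,T)\text{ deterministic}.\tag{5}$$
Let $K=(\Sigma E^\top+CF^\top)(FF^\top)^{-1}$ be the Kalman gain for $v=0$, where $\Sigma$ is the error covariance [1, Sec. III]. Define
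$$\dot\psi=(A-KE)\psi+B_1w,\qquad\psi(0)=0,$$
$$\sigma(t)=\lambda^2\|F^{-1}E\psi\|^2_{[0,t]},\qquad\mu(t)=\mathbb E(\theta-\hat\theta(t))^2 .$$

**Lemma 6.** For the disturbance (5), $\mu$ is positive and nonincreasing, and
$$1-\sigma-\sigma^2\le\mu\le(1+\sigma)^{-1}.\tag{6}$$
For every $u\in L^2_{\mathbb Y^v}$ and $\tau\in[0,T]$, there are deterministic $\bar x,\bar u$ on $[\tau,T]$ with
$$\dot{\bar x}=A\bar x+B_1w+B_2\bar u,\qquad\bar x(\tau)=\psi(\tau),\tag{7}$$
$$\|z\|^2\ge\lambda^2\mu(\tau)\Big(\|Q\psi\|^2_{[0,\tau]}+\|Q\bar x\|_{[\tau,T]}^2+\|\bar u\|_{[\tau,T]}^2\Big).\tag{8}$$
If $u=U\hat x$, then
$$\bar u(t)=U(t)\Big(\bar x(t)-\frac{\mu(t)}{\mu(\tau)}\psi(t)\Big).\tag{9}$$

*Proof.* Run the Kalman filter that ignores $v$:
$$d\check x=(A\check x+B_2u)\,dt+KF\,d\nu,\qquad d\nu=F^{-1}(dy-E\check x\,dt),\qquad\check x(0)=\mathbb Ex_0 .$$
Let $\tilde x^0$ and $I^0$ be the error and the normalized innovation for $v=0$. By linearity,
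$$x-\check x=\tilde x^0+\lambda\theta\psi,\qquad d\nu=dI^0+\lambda\theta F^{-1}E\psi\,dt.$$
Thus $\nu$ does not depend on $u$. Taking $u=0$ shows that it generates $\mathbb Y^v$.

The process $I^0$ is a Brownian motion independent of $\theta$. The vector $\tilde x^0(t)$ is centered and independent of $(\theta,I^0|_{[0,t]})$. The Cameron–Martin and Bayes formulas therefore give
$$\hat\theta=\tanh h,\qquad h(t)=\lambda\int_0^t(F^{-1}E\psi)^\top d\nu,\qquad\tilde x=\tilde x^0+\lambda(\theta-\hat\theta)\psi.\tag{10}$$
Given $\theta$, the variable $h(t)$ is normal with mean $\theta\sigma(t)$ and variance $\sigma(t)$. Hence $1-\mu=\mathbb E\hat\theta^2\le\sigma+\sigma^2$. The estimator $h/(1+\sigma)$ gives the upper bound in (6). Also, $\mu>0$ because $|\hat\theta|<1$, and $\mu$ is nonincreasing because the filtration increases.

For $t\le\tau$, (10) yields $\mathbb E|z|^2\ge\mathbb E|Q\tilde x|^2\ge\lambda^2\mu(\tau)|Q\psi|^2$.

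For $t\ge\tau$, put $\vartheta=\theta-\hat\theta(\tau)$ and
$$\bar x=\frac{\mathbb E[\vartheta x]}{\lambda\mu(\tau)},\qquad\bar u=\frac{\mathbb E[\vartheta u]}{\lambda\mu(\tau)}.$$
We have $\mathbb E[\vartheta\theta]=\mu(\tau)$ and $\mathbb E[\vartheta\hat x(\tau)]=0$. By (10), $\mathbb E[\vartheta\tilde x(t)]=\lambda\mu(t)\psi(t)$. Since $\vartheta$ is $\mathcal F_\tau$-measurable, these identities and (1) give (7) and (9). The Cauchy–Schwarz inequality gives $\mathbb E|z|^2\ge|\mathbb E[\vartheta z]|^2/\mu(\tau)$, which proves (8). ∎

## IV. Bounded Real Lemma with an Informed Disturbance

For $\tau\in[0,T]$, let $L_\tau$ describe the deterministic system whose loop is closed at time $\tau$:
$$L_\tau w=\binom{Q\xi}{\mathbf 1_{\{t>\tau\}}U\xi},\qquad\dot\xi=(A+\mathbf 1_{\{t>\tau\}}B_2U)\xi+B_1w,\qquad\xi(0)=0.$$
The norm studied in [1] is $\|L_0\|$. We introduce a backward and a forward Riccati equation:
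$$\dot P+\mathcal R^U_\gamma(P)=0,\qquad P(T)=0,\tag{11}$$
$$\dot\Pi+\mathcal R_\gamma(\Pi)=\rho E^\top E,\qquad\Pi(0)=\rho I.\tag{12}$$
The classical bounded real lemma states that $\|L_0\|<\gamma$ if and only if (11) has a solution on $[0,T]$; see [4, Lemma 2.2] and [20]. That solution is positive semidefinite.

The following Finsler-type lemma is used both here and in Section V.

**Lemma 7.** Let $M$ be bounded, $R$ continuous and symmetric, $\Pi_0$ symmetric, and $j\in\{0,1\}$. Suppose that
$$x(0)^\top\Pi_0x(0)+\int_0^\tau(\gamma^2|w|^2-|Qx|^2)\,dt>x(\tau)^\top R(\tau)x(\tau)\tag{13}$$
for every $\tau\in[0,T]$ and every trajectory on $[0,\tau]$ with $(x(0),w)\neq0$, $jx(0)=0$ and $Mx=0$ a.e. Then, for some $\rho>0$, the equation
$$\dot\Pi+\mathcal R_\gamma(\Pi)=\rho M^\top M,\qquad\Pi(0)=\Pi_0+j\rho I$$
has a solution on $[0,T]$, and $\Pi>R$ there.

*Proof.* We claim that, for some $\rho$, (13) holds for all nonzero trajectories once
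$$\rho\big(j|x(0)|^2+\|Mx\|^2_{[0,\tau]}\big)$$
is added to its left side.

Otherwise there are violations $(\tau_k,x_k,w_k)$ with $\rho=k$ and $|x_k(0)|^2+\|w_k\|^2=1$, where $w_k$ is extended by zero. Along a subsequence, $\tau_k\to\tau$, $w_k\rightharpoonup w$, and $x_k\to x$ uniformly. The added terms remain bounded, so $jx(0)=0$ and $Mx=0$ a.e. on $[0,\tau]$. Moreover $\|w\|^2\le1-|x(0)|^2$, and
$$x(0)^\top\Pi_0x(0)+\gamma^2(1-|x(0)|^2)-\|Qx\|^2_{[0,\tau]}\le x(\tau)^\top R(\tau)x(\tau).$$
This contradicts (13) if $(x(0),w)\ne0$, and reads $\gamma^2\le0$ otherwise. The claim follows.

Fix such a $\rho$, a time $\tau$ in the maximal interval of existence of $\Pi$, and $\xi\ne0$. Along the trajectory with $w=\gamma^{-2}B_1^\top\Pi x$ and $x(\tau)=\xi$,
$$\tfrac d{dt}x^\top\Pi x=\gamma^2|w|^2-|Qx|^2+\rho|Mx|^2.$$
The claim gives $\xi^\top\Pi(\tau)\xi>\xi^\top R(\tau)\xi$. The linear inequality $\dot\Pi+\Pi A+A^\top\Pi\le\rho M^\top M$ bounds $\Pi$ above. Hence $\Pi$ extends to $[0,T]$. ∎

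**Theorem 8.** Under Assumptions 1 and 2,
$$\Gamma(U)=\max_{0\le\tau\le T}\big\|L_\tau|_{\mathcal N_\tau}\big\|,\tag{14}$$
and restricting the disturbances to the form (5) gives the same gain. Moreover, $\Gamma(U)<\gamma$ if and only if, for some $\rho>0$, both (11) and (12) have solutions on $[0,T]$ and
$$\Pi(t)>P(t),\qquad0\le t\le T.\tag{15}$$

*Proof.* **Step 1: the lower bound.** Let $w\in\mathcal N_\tau$, and suppose first that $w\notin\mathcal N_t$ for all $t\in(\tau,T]$. Use the disturbance (5).

By uniqueness for linear ODEs, $E\psi$ vanishes on $[0,t]$ exactly when $Ex^w$ does, and then $\psi=x^w$ there. By (6), $\mu(\tau)=1$, while $\mu(t)\to0$ as $\lambda\to\infty$ for each $t>\tau$. Equations (7)–(9) and dominated convergence give
$$\liminf_{\lambda\to\infty}\lambda^{-2}\|z\|^2\ge\|L_\tau w\|^2.$$
Since $\|v\|=\lambda\|w\|$, we obtain
$$\|L_\tau w\|\le\Gamma(U)\|w\|.\tag{16}$$

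Now take any $w\in\mathcal N_\tau$ with $\tau<T$. By Assumption 2, $\mathcal N_{\tau+1/k}$ is a proper closed subspace of $\mathcal N_\tau$. We may therefore choose $w_k\in\mathcal N_\tau\setminus\mathcal N_{\tau+1/k}$ with $w_k\to w$. The times $\tau_k=\max\{t:w_k\in\mathcal N_t\}$ tend to $\tau$, and $L_{\tau_k}w_k\to L_\tau w$. So (16) holds for every $\tau$ and every $w\in\mathcal N_\tau$.

**Step 2: construction of the Riccati solutions.** Suppose that
$$\|L_\tau w\|<\gamma\|w\|\quad\text{for all }\tau\text{ and all }w\in\mathcal N_\tau\setminus\{0\}.\tag{17}$$
Since $L_0$ is compact, $\|L_0\|<\gamma$, and so $P$ exists.

Take a nonzero $w$ on $[0,\tau]$ with $Ex^w=0$. Continue it after $\tau$ by $w=\gamma^{-2}B_1^\top P\xi$, where $\xi$ is the state in the definition of $L_\tau$. By (11) and (17),
$$0<\gamma^2\|w\|^2-\|L_\tau w\|^2=\int_0^\tau(\gamma^2|w|^2-|Qx^w|^2)\,dt-x^w(\tau)^\top P(\tau)x^w(\tau).$$
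Lemma 7, with $M=E$, $R=P$, $\Pi_0=0$ and $j=1$, gives (12) and (15).

**Step 3: the upper bound.** Suppose that (11), (12) and (15) hold. By continuous dependence, they also hold at some level $\gamma_1<\gamma$. Lemmas 4 and 5 give, for every $\delta>0$, a constant $c$ with
$$\|z\|^2\le(\gamma_1^2+\rho\delta)\|v\|^2+c\qquad\text{for all }v\in L^2_{\mathbb F}.$$
Hence $\Gamma(U)\le\gamma_1<\gamma$.

The three steps show that $\Gamma(U)<\gamma$, condition (17) and the Riccati conditions are equivalent. If $\Gamma(U)>0$, then (17) fails at $\gamma=\Gamma(U)$, which together with (16) proves (14). If $\Gamma(U)=0$, then (16) suffices. Step 1 used only disturbances of the form (5). ∎

For the Nash gain of [1], the solution of (11) is $-P_1$ in the notation of that paper. Under Assumption 2, that feedback therefore has gain below $\gamma$ against informed disturbances exactly when, for some $\rho$, (12) has a solution with $\Pi+P_1>0$ on $[0,T]$. In the following case the extra condition is automatic.

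**Corollary 9.** If $A,B_1,E$ are constant and the plant is left invertible, then $\Gamma(U)=\|L_0\|$.

*Proof.* By (3), each $w\in\mathcal N_\tau$ vanishes on $[0,\tau]$. Thus $L_\tau w=L_0w$, and (14) applies. ∎

## V. The $H_2/H_\infty$ Control Problem on Long Horizons

Corollary 9 shows that $V_T(\gamma)$ is finite for $\gamma>\|L_0\|$. We now determine its size. All constants in this section are independent of $T\ge1$.

**Assumption 3.** The coefficients are constant and the plant is left invertible. The pair $(A,B_1)$ is controllable, $(E,A)$ is detectable, and $(A-CF^{-1}E,D)$ is stabilizable.

The last two conditions imply that $K(t)\to K_\infty$, with $A-K_\infty E$ Hurwitz [21]. In particular, $A-K(t)E$ is uniformly exponentially stable.

We treat two cases together.

- **Case F (fixed feedback).** The matrix $U$ is constant, $A_U$ is Hurwitz, and $\gamma>\big\|\binom QU(sI-A_U)^{-1}B_1\big\|_\infty$. Let $P_\gamma$ be the stabilizing solution of $\mathcal R^U_\gamma(P)=0$.
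- **Case O (optimization over controllers).** The pair $(A,B_2)$ is stabilizable, $(Q,A)$ is detectable, and $\gamma$ exceeds the infimal $H_\infty$ norm under stabilizing state feedback. Let $P_\gamma$ be the stabilizing solution of $\mathcal R_\gamma(P)=PB_2B_2^\top P$, and put $U=-B_2^\top P_\gamma$.

We use the following standard facts [13], [22]. In both cases, $P_\gamma\ge0$ exists, satisfies $\mathcal R_\gamma^U(P_\gamma)=0$, and makes $A_U+\gamma^{-2}B_1B_1^\top P_\gamma$ Hurwitz. It is continuous and nonincreasing in $\gamma$.

Write $\mathcal Z_{\ge a}$, $\mathcal Z_{>a}$ and $\mathcal Z_{\le a}$ for the spectral subspaces of $Z$ belonging to the indicated real parts. For $\eta\in\mathcal Z_{>0}$, define
$$q_\gamma(\eta)=\int_{-\infty}^0\big(\gamma^2|Ge^{Zt}\eta|^2-|Qe^{Zt}\eta|^2\big)dt-\eta^\top P_\gamma\eta.$$
This is the disturbance's net cost of reaching $\eta$ unseen, minus its payoff afterwards. On eigenvectors $Z\eta_i=\zeta_i\eta_i$, the Hermitian extension of $q_\gamma$ has the Pick matrix
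$$\left[\frac{\gamma^2(G\eta_i)^*G\eta_j-(Q\eta_i)^*Q\eta_j}{\bar\zeta_i+\zeta_j}-\eta_i^*P_\gamma\eta_j\right]_{i,j}.\tag{18}$$

**Definition 10.** The *exponent* $\alpha=\alpha(\gamma)$ is the largest $a>0$ such that $q_\gamma$ is not positive definite on $\mathcal Z_{\ge a}$. If there is no such $a$, set $\alpha=0$. The level $\gamma$ is *critical* if $\alpha>0$ and $q_\gamma\ge0$ on $\mathcal Z_{\ge\alpha}$.

Thus $\alpha$ is $0$ or the real part of a zero, and $q_\gamma$ is positive definite on $\mathcal Z_{>\alpha}$. For $0\ne\eta\in\mathcal Z_{>0}$, detectability excludes $Ge^{Zt}\eta\equiv0$, so $q_\gamma(\eta)$ is strictly increasing in $\gamma$. It follows that $\alpha$ is a nonincreasing step function of $\gamma$, with at most one critical level for each positive real part.

If $Z$ has eigenvalues with real part $\alpha$, let $d+1$ be the size of their largest Jordan block. Put
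$$\phi(T)=\begin{cases}T^{2d}e^{2\alpha T},&\alpha>0,\\ T^{2d+2},&\alpha=0\text{ and some zero has real part }0,\\ T,&\text{otherwise.}\end{cases}$$

We first construct an observer, unaffected by the disturbance, for the modes in $\mathcal Z_{\le\alpha}$. The construction is standard in geometric control theory [19].

**Lemma 11.** There are linear maps $N,Y$ with values in $\mathcal Z_{\le\alpha}$ such that
$$NB_1=0,\qquad NA=ZN+YE,\qquad\mathcal Z\cap\ker N=\mathcal Z_{>\alpha}.$$
If
$$d\chi=(Z\chi+NB_2u)\,dt+Y\,dy,\qquad\chi(0)=0,\tag{19}$$
then $\omega=Nx-\chi$ does not depend on $(u,v)$, and $\|\omega\|^2\le c\,\phi(T)$.

*Proof.* Choose a complement of $\mathcal Z$, extend $G$ by zero on it, and write
$$A+B_1G=\begin{pmatrix}Z&A_{12}\\0&A_{22}\end{pmatrix},\qquad B_1=\binom{B_{11}}{B_{12}},\qquad E=(0\ \ E_2).$$
For every $\zeta\in\mathbb C$, the matrix
$$\mathcal S(\zeta)=\begin{pmatrix}A_{22}-\zeta I&B_{12}\\E_2&0\end{pmatrix}$$
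is injective. Indeed, a null vector $(\xi,g)$ gives a complex trajectory with second component $e^{\zeta t}\xi$, input $Gx+e^{\zeta t}g$, and $Ex=0$. Then (3) forces $\xi=0$ and $g=0$.

Consequently the equations
$$XA_{22}-ZX-Y_0E_2=-A_{12},\qquad XB_{12}=-B_{11}$$
are solvable. To see this, triangularize $Z$ and solve for the rows of $(X,-Y_0)$ successively, each time against some $\mathcal S(\zeta)$. Then return to the real basis and take real parts.

The map $\pi=(I\ \ X)$ satisfies $\pi B_1=0$ and $\pi A=Z\pi+Y_0E$. Define $N$ and $Y$ by composing $\pi$ and $Y_0$ with the spectral projection onto $\mathcal Z_{\le\alpha}$. Then
$$d\omega=Z\omega\,dt+(NC-YF)\,dW+ND\,d\widetilde W,\qquad\omega(0)=Nx_0.$$
On $\mathcal Z_{\le\alpha}$ we have $|e^{Zt}|\le c(1+t)^de^{\alpha t}$ in the first two cases defining $\phi$, and exponential decay in the third. The Itô isometry gives the bound. ∎

**Lemma 12.** There are $\gamma_1<\gamma$, $\rho>0$ and a constant matrix $\Pi>P_{\gamma_1}$ such that
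$$\mathcal R_{\gamma_1}(\Pi)\le\rho M^\top M,\qquad M=\binom EN .$$

*Proof.* Choose $\gamma_1<\gamma$ close to $\gamma$ and $\varepsilon>0$ small, so that
$$p(\eta):=\int_{-\infty}^0\big(\gamma_1^2|Ge^{Zt}\eta|^2-|Qe^{Zt}\eta|^2-\varepsilon|e^{Zt}\eta|^2\big)dt>\eta^\top P_{\gamma_1}\eta$$
on $\mathcal Z_{>\alpha}\setminus\{0\}$. Extend $p$ to a quadratic form on $\mathbb R^n$ with matrix $\Pi_0>P_{\gamma_1}$.

We apply Lemma 7 on $[0,1]$ at level $\gamma_1$, with $j=0$ and $R(t)=(1-t)P_{\gamma_1}+t\Pi_0$. At $\tau=0$, condition (13) is $\Pi_0>P_{\gamma_1}$. For $\tau>0$, a nonzero trajectory with $Mx=0$ has the form (3) with $0\neq\eta\in\mathcal Z_{>\alpha}$. The left side of (13) is then $p(x(\tau))+\varepsilon\|x\|^2_{[0,\tau]}$, which exceeds the right side.

We obtain a Riccati solution with $\Pi(t)>P_{\gamma_1}$ and $\Pi(1)>\Pi_0=\Pi(0)$. Since $\mathcal R_{\gamma_1}$ is matrix convex,
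$$\mathcal R_{\gamma_1}\Big(\int_0^1\Pi\,dt\Big)\le\int_0^1\mathcal R_{\gamma_1}(\Pi)\,dt=\rho M^\top M-\Pi(1)+\Pi(0)\le\rho M^\top M.$$
The average $\int_0^1\Pi\,dt$ is the required matrix. ∎

**Theorem 13.** Let Assumptions 1 and 3 hold.

1. In Case F, the conditional-mean feedback satisfies $V_T(\gamma)\le c\,\phi(T)$.
2. In Case O, there is a linear time-invariant controller of order at most $2n$, driven only by $y$ and independent of $T$, that is $\gamma$-robust on every horizon and satisfies $\|z^0\|^2\le V_T(\gamma)\le c\,\phi(T)$.

*Proof.* Take $\gamma_1,\rho,\Pi$ from Lemma 12, and write $P=P_{\gamma_1}$.

In Case F, Lemma 4 gives
$$\|z\|^2\le\gamma_1^2\|v\|^2+\rho\|E\tilde x\|^2+\rho\|N\tilde x\|^2+cT.$$
Since $\chi$ is $\mathbb Y^v$-adapted, $\|N\tilde x\|\le\|\omega\|$. Apply Lemma 11, and Lemma 5 with $\rho\delta=\gamma^2-\gamma_1^2$.

In Case O, we use the observer structure of [13], with $\chi$ as an extra measurement. Put $\Delta=\Pi-P>0$ and $A_1=A+\gamma_1^{-2}B_1B_1^\top P$. The controller consists of (19) and
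$$\begin{aligned}
u&=-B_2^\top P\xi,\qquad\xi(0)=0,\\
d\xi&=(A_1\xi+B_2u)\,dt+\rho\Delta^{-1}\big[E^\top(dy-E\xi\,dt)+N^\top(\chi-N\xi)\,dt\big].
\end{aligned}\tag{20}$$
Subtracting the equation for $P$ from the inequality for $\Pi$ gives
$$\Delta A_1+A_1^\top\Delta+\gamma_1^{-2}\Delta B_1B_1^\top\Delta+PB_2B_2^\top P\le\rho M^\top M.\tag{21}$$

Set $\epsilon=x-\xi$ and $r=v-\gamma_1^{-2}B_1^\top Px$. The process $\epsilon$ has constant diffusion coefficients and drift
$$A_1\epsilon+B_1r-\rho\Delta^{-1}(M^\top M\epsilon-N^\top\omega).$$
Apart from a constant Itô term, the drift of $x^\top Px$ is
$$\gamma_1^2|v|^2-|z|^2+|B_2^\top P\epsilon|^2-\gamma_1^2|r|^2.$$
By (21), and again apart from a constant, the drift of $\epsilon^\top\Delta\epsilon$ is at most
$$\gamma_1^2|r|^2-|B_2^\top P\epsilon|^2-\rho|M\epsilon|^2+2\rho\,\omega^\top N\epsilon.$$
The last two terms total at most $\rho|\omega|^2$. Adding and integrating gives
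$$\|z\|^2\le\gamma_1^2\|v\|^2+\rho\|\omega\|^2+cT,$$
which bounds $V_T(\gamma)$.

The difference $z^v-z^0$ is the output of the same loop with zero noise and zero initial state, so that $\omega=0$. The same computation gives $\|z^v-z^0\|\le\gamma_1\|v\|$. ∎

For the converse, the disturbance starts the zero dynamics with a push of secret sign that is barely visible in the noise.

**Lemma 14.** Suppose $\alpha>0$. Fix $0\ne\eta\in\mathcal Z_{\ge\alpha}$, $\ell>0$, $w_+\in L^2(0,\ell)$ and $\delta\in(0,1)$. For large $T$, with $\tau=T-\ell$, there is a disturbance (5) such that
$$w(\tau+\cdot)=w_+,\qquad\lambda\ge cT^{-d}e^{\alpha T},\qquad\mu(\tau)\ge1-\delta.$$
As $T\to\infty$, these disturbances satisfy $\psi(\tau)\to\eta$ and
$$\|Q\psi\|^2_{[0,\tau]}\to a_-:=\int_{-\infty}^0|Qe^{Zt}\eta|^2dt,\qquad\|w\|^2_{[0,\tau]}\to b_-:=\int_{-\infty}^0|Ge^{Zt}\eta|^2dt>0.$$

*Proof.* Put $\varepsilon_T=|e^{Z(1-\tau)}\eta|\le cT^de^{-\alpha T}$. On $[0,1]$, steer $x^w$ from $0$ to $e^{Z(1-\tau)}\eta$ with an input of norm at most $c\varepsilon_T$. On $[1,\tau]$, take $w(t)=Ge^{Z(t-\tau)}\eta$.

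Then $x^w(t)=e^{Z(t-\tau)}\eta$ on $[1,\tau]$, so $\|Ex^w\|_{[0,\tau]}\le c\varepsilon_T$. The difference $g=\psi-x^w$ satisfies
$$\dot g=(A-KE)g-KEx^w,\qquad g(0)=0.$$
Uniform exponential stability gives $\|g\|_{[0,\tau]}+|g(\tau)|\le c\varepsilon_T$. This proves the limits and the bound $\sigma(\tau)\le c\lambda^2\varepsilon_T^2$. Take $\lambda=c_1/\varepsilon_T$ with $c_1$ small, and use (6). ∎

**Theorem 15.** Let Assumptions 1 and 3 hold. Suppose that $\alpha>0$ and $\gamma$ is not critical. For all large $T$,
$$V_T(\gamma)\ge c\,T^{-2d}e^{2\alpha T}$$
for the conditional-mean feedback in Case F, and for every controller in Case O. In Case O, every $\gamma$-robust controller also satisfies
$$\|z^0\|^2\ge c\,T^{-2d}e^{2\alpha T}.$$
Neither $c$ nor the threshold for $T$ depends on the controller in Case O.

*Proof.* Write $P=P_\gamma$, and choose $\eta\in\mathcal Z_{\ge\alpha}$ with $q_\gamma(\eta)<0$. Define
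$$\dot x^*=A_Ux^*+B_1w^*,\qquad x^*(0)=\eta,\qquad w^*=\gamma^{-2}B_1^\top Px^*,\qquad z^*=\binom{Qx^*}{Ux^*}.$$
Then $x^*\to0$, and the Riccati equation gives $\frac d{dt}x^{*\top}Px^*=\gamma^2|w^*|^2-|z^*|^2$. Hence, as $\ell\to\infty$,
$$a_-+\|z^*\|^2_{[0,\ell]}-\gamma^2\big(b_-+\|w^*\|^2_{[0,\ell]}\big)\longrightarrow-q_\gamma(\eta)>0.\tag{22}$$

In each case we shall find $\ell$, $w_+$ and a number $a_+$ with
$$a_-+a_+>\gamma^2\big(b_-+\|w_+\|_{[0,\ell]}^2\big),\tag{23}$$
such that the disturbances of Lemma 14 satisfy
$$\liminf_{T\to\infty}\big(\|Q\bar x\|^2_{[\tau,T]}+\|\bar u\|^2_{[\tau,T]}\big)\ge a_+ .\tag{24}$$

*Case F.* Fix $\ell$ making the left side of (22) positive. Choose a continuous $w_+$ close to $w^*$ in $L^2(0,\ell)$, with $w_+(0)\ne G\eta$. Let $a_+=\|Q\xi\|_{[0,\ell]}^2+\|U\xi\|_{[0,\ell]}^2$, where $\dot\xi=A_U\xi+B_1w_+$ and $\xi(0)=\eta$. Then (23) holds if $w_+$ is close enough.

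As $T\to\infty$, $\psi(\tau+\cdot)$ converges uniformly on $[0,\ell]$ to the solution of
$$\dot\psi_\infty=(A-K_\infty E)\psi_\infty+B_1w_+,\qquad\psi_\infty(0)=\eta.$$
If $E\psi_\infty$ vanished on an initial interval, (3) would force $w_+(0)=G\eta$. Since $\lambda\to\infty$, it follows that $\sigma(\tau+t)\to\infty$ and $\mu(\tau+t)\to0$ for each $t\in(0,\ell]$. Equations (7) and (9) and dominated convergence give (24).

*Case O.* Take $w_+=w^*|_{[0,\ell]}$. Let $\Psi(\xi)$ be the infimum of $\|Qx\|_{[0,\ell]}^2+\|u\|_{[0,\ell]}^2$ over deterministic solutions of
$$\dot x=Ax+B_1w_++B_2u,\qquad x(0)=\xi.$$
The function $\Psi$ is continuous, being the squared distance from an affine function of $\xi$ to a fixed subspace.

Write a solution starting at $\eta$ as $(x^*+x',Ux^*+u')$, with output $z^*+z'$. The vector $p=Px^*$ satisfies $\dot p=-A^\top p-Q^\top Qx^*$ and $B_2^\top p=-Ux^*$. Therefore
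$$\int_0^\ell z^{*\top}z'\,dt=-p(\ell)^\top x'(\ell).$$
Choose $H$ with $A-HQ$ Hurwitz. From $\dot x'=(A-HQ)x'+HQx'+B_2u'$ and $x'(0)=0$, we get $|x'(\ell)|\le c\|z'\|_{[0,\ell]}$, with $c$ independent of $\ell$. Expanding $\|z^*+z'\|_{[0,\ell]}^2$ now gives
$$\Psi(\eta)\ge\|z^*\|^2_{[0,\ell]}-c^2|p(\ell)|^2.$$
By (22), $a_+=\Psi(\eta)$ satisfies (23) for large $\ell$. By (7), the expression in (24) is at least $\Psi(\psi(\tau))$, which tends to $a_+$. So (24) holds uniformly over all controls.

*Conclusion.* Choose $\delta$ so that (23) survives multiplication of its left side by $1-\delta$. By (8), (24) and Lemma 14, there is $\gamma_2>\gamma$ such that, for all large $T$,
$$\|z^v\|\ge\gamma_2\|v\|,\qquad\|v\|\ge cT^{-d}e^{\alpha T}.$$
Hence $V_T(\gamma)\ge(\gamma_2^2-\gamma^2)\|v\|^2$. For a $\gamma$-robust controller, the triangle inequality gives $\|z^0\|\ge(\gamma_2-\gamma)\|v\|$. ∎

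Combining the two theorems gives the growth law for the mixed problem.

**Corollary 16.** Let Assumptions 1 and 3 hold in Case O, and let $H_T(\gamma)$ be the infimum of the $H_2$ cost over all $\gamma$-robust controllers. If $\alpha(\gamma)>0$ and $\gamma$ is not critical, then
$$\lim_{T\to\infty}\frac{\log H_T(\gamma)}{2T}=\alpha(\gamma).$$
If, in addition, the zeros with real part $\alpha$ are semisimple, then $c_1e^{2\alpha T}\le H_T(\gamma)\le c_2e^{2\alpha T}$ for large $T$. If $\alpha(\gamma)=0$ and no zero has real part $0$, then $H_T(\gamma)\le cT$.

## VI. A Numerical Example

### A. System Modeling

The quadrotor of [1] has $E(sI-A)^{-1}B_1=0.1\,s^{-2}I_2$. It satisfies Assumption 3 and has no zeros. By Corollary 9, private information does not raise its gain, and its exponent is $0$.

To see several steps, consider an undamped oscillator together with an integrator:
$$A=\begin{pmatrix}0&0&0\\0&0&1\\0&-1&0\end{pmatrix},\qquad B_1=B_2=Q^\top=\begin{pmatrix}1\\1\\0\end{pmatrix},\qquad E=(2\ \ {-1}\ \ 3),$$
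with $C=0$, $D=I_3$ and $F=1$. Then
$$E(sI-A)^{-1}B_1=\frac{(s-1)(s-2)}{s(s^2+1)},$$
and Assumption 3 holds.

### B. Controller Design

Since $A^\top=-A$, Case O applies for every $\gamma>1$, with
$$P_\gamma=\kappa I_3,\qquad\kappa=\frac{\gamma}{\sqrt{\gamma^2-1}}.$$
The zeros $\zeta_1=2$ and $\zeta_2=1$ have directions $\eta_1=(\frac12,\frac25,-\frac15)^\top$ and $\eta_2=(1,\frac12,-\frac12)^\top$, with $G\eta_1=G\eta_2=1$. The matrix (18) is
$$\begin{pmatrix}\dfrac{\gamma^2-0.81}{4}-0.45\kappa&\dfrac{\gamma^2-1.35}{3}-0.8\kappa\\[2ex]\dfrac{\gamma^2-1.35}{3}-0.8\kappa&\dfrac{\gamma^2-2.25}{2}-1.5\kappa\end{pmatrix}.$$
Its upper left entry changes sign at $\gamma_a\approx1.736$, and the matrix is positive definite exactly for $\gamma>\gamma_b\approx3.137$. These levels determine which modes the observer (19) includes.

### C. Results

| Level | Modes in (19) | Optimal $H_2$ cost $H_T(\gamma)$ |
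|---|---|---|
| $1<\gamma<\gamma_a$ | $\zeta_1,\zeta_2$ | $\Theta(e^{4T})$ |
| $\gamma_a<\gamma<\gamma_b$ | $\zeta_2$ | $\Theta(e^{2T})$ |
| $\gamma>\gamma_b$ | none | $O(T)$ |

The controller (19)–(20) achieves each order. For the feedback $u=-\kappa B_2^\top\hat x$, the bounded real lemma of [1] certifies every $\gamma>1$ on every horizon, and does not distinguish the three ranges.

## VII. Conclusion

When the disturbance has private information and can always affect the sensor, the gain of conditional-mean feedback is determined by one secret bit and one disclosure time. The bounded real lemma then requires a second Riccati solution lying above the first. For left-invertible time-invariant plants, the second condition is automatic on every finite horizon. Under the assumptions of Section V, private information shows up instead in the growth of the cost, whose exponential rate is selected from the unstable zeros by the form $q_\gamma$.

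We have not determined the rate at critical levels or the exact polynomial factor for nontrivial Jordan blocks. Existence of a Nash equilibrium with an informed disturbance is also left open.
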